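# Exponential Slowdown of CAVI for Bayesian PCA with Unknown Noise Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian principal component analysis (BPCA) is usually fitted by coordinate ascent variational inference (CAVI). Datta, Gagnon and Maire proved exponential convergence results for this algorithm, treating the noise precision as known for simplicity. We show that this simplification changes the complexity of the algorithm. For the model with $k$ components and a gamma prior on the precision, we construct data matrices of size $O(k)\times O(k)$ on which CAVI needs $k^{\Omega(k)}$ iterations from a standard normal initialization. Every local optimum is global, and the leading eigenvalues are separated by at least $k^{-4}$. The optimum explains at least 94% of the variance, while the iterates explain at most 51% throughout this period. With the precision frozen at its optimal value, the same data and initialization require only $k^{O(1)}$ iterations. We also prove a general upper bound, which shows that the order $k^{\Theta(k)}$ is the worst possible for problems conditioned in this way.

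## 1 Introduction

### 1.1 Bayesian principal component analysis

Probabilistic PCA (Tipping and Bishop, 1999) describes an $n\times d$ data matrix, $n\ge d$, by
$$X=ZW'+\tau^{-1/2}E .$$
The scores $Z\in\mathbb R^{n\times k}$ and the errors $E$ have independent standard normal entries, and $W\in\mathbb R^{d\times k}$ contains the loadings. In the Bayesian model, we give the entries of $W$ independent $\mathcal N(0,\Lambda^{-1})$ priors, with $\Lambda>0$ a scalar. The noise precision $\tau$ has a gamma prior with shape $a$ and rate $b$. Following Bishop (1999), one approximates the posterior by a product $q_Wq_Zq_\tau$ and updates the factors in turn.

Datta et al. (2025) analyze this scheme with $\tau$ fixed. For $k=1$, they identify the direction of the iterates with power iteration. For general $k$, they obtain a local bound of the form $C\kappa^t$ under two regularity assumptions. In applications, however, the noise level is unknown and the algorithm starts far from its limit. We determine how far exponential convergence extends to that setting. It still holds, but a bound $C\kappa^t$ with $1-\kappa\ge k^{-O(1)}$ can require $C\ge\exp(k^{\Omega(k)})$.

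### 1.2 Contributions and organization of the paper

Section 2 describes the algorithm and a class of problems without spurious local optima. General convergence rates for CAVI are known under log-concavity (Arnese and Lacker, 2024; Lavenant and Zanella, 2024) and under weak interaction between blocks (Bhattacharya et al., 2023; Caprio et al., 2026). Known negative results concern bad or misleading fixed points (Mukherjee et al., 2018; Ghorbani et al., 2019) and unstable parallel updates (Pati, 2026). For BPCA with fixed $\tau$, Nakajima et al. (2013) showed that the optimum is a shrunken singular value decomposition, and Nakajima et al. (2012) studied the estimated noise variance. Our lower bound is therefore about the algorithm, since the optimum itself is easy to compute.

Exponential lower bounds for related methods rest on a designed initialization for $k$-means (Vattani, 2011), and on many fixed points (Ma et al., 2019) or an exponentially weak instability (arXiv:2612.34252) for EM. Ours uses a chain of saddle points with multiplying escape times. That mechanism is due to Du et al. (2017), who built a function exhibiting it for gradient descent. Li et al. (2023) obtained a similar slowdown for policy gradient. Here the objective is prescribed by the model, and we choose the spectrum of the data and the prior scale. To our knowledge, this is the first superpolynomial lower bound for randomly initialized CAVI on a problem without spurious local optima.

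*Our contributions are the following.*

- In Section 3, we prove the $k^{\Omega(k)}$ lower bound (Theorem 1). It tolerates polynomially small perturbations of the spectrum, so it also holds for large samples from a probabilistic PCA model.
- In Section 4, we prove a matching upper bound, and a polynomial one for frozen precision (Theorem 2). Corollary 1 separates the two algorithms on the same input.
- The lower bound uses two estimates that hold along the whole trajectory, with constants free of $k$, $n$ and $d$ (Lemmas 3 and 4). They remove any need for an exponentially small or specially aligned initialization.

## 2 Variational inference and CAVI

We write $\|\cdot\|$ for the Frobenius norm. Under $q_W$, the rows of $W$ are independent normal vectors with common covariance $\Sigma_W$, and $W$ has mean $\mu_W$. The factor $q_Z$ has the same form. The factor $q_\tau$ is a gamma distribution with mean $\bar\tau$ and shape $\nu/2$, where $\nu=nd+2a$. One iteration performs, in order,
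$$
\begin{aligned}
\Sigma_W&\leftarrow\big(\bar\tau(n\Sigma_Z+\mu_Z'\mu_Z)+\Lambda I\big)^{-1}, & \mu_W&\leftarrow\bar\tau X'\mu_Z\Sigma_W,\\
\Sigma_Z&\leftarrow\big(\bar\tau(d\Sigma_W+\mu_W'\mu_W)+I\big)^{-1}, & \mu_Z&\leftarrow\bar\tau X\mu_W\Sigma_Z,\\
\bar\tau&\leftarrow \nu\big/\big(2b+\mathbb E_q\|X-ZW'\|^2\big).
\end{aligned}\tag{1}
$$
Omitting the last line gives the algorithm of Datta et al. (2025), which we call *frozen CAVI*. Let $\Psi$ be the negative evidence lower bound (ELBO), $\Psi_t$ its value after $t$ iterations, and $\Psi^*$ its infimum. Then $\Psi_t-\Psi^*$ is the excess Kullback–Leibler divergence to the posterior.

We work in the units
$$
Y=\frac{k\sqrt\Lambda}{\nu}X,\qquad U=\sqrt{\frac k\nu}\,\mu_Z,\qquad V=\sqrt{\frac{k\Lambda}\nu}\,\mu_W,\qquad v=\frac{k\Lambda}{\nu\bar\tau},
$$
and put $\varepsilon_n=nk/\nu$, $\varepsilon_d=dk/\nu$ and $\beta=2bk^2\Lambda/\nu^2$. Thus $v$ is a rescaled noise variance, and $\varepsilon_d\le\varepsilon_n\le k/d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Y'Y$, and let $u_1,\dots,u_d$ be corresponding orthonormal eigenvectors of $YY'$.

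As $\theta$ runs over $[\varepsilon_n,\infty)$, both
$$\ell=(\theta-\varepsilon_n)(\theta-\varepsilon_d)\qquad\text{and}\qquad v=\ell/\theta$$
increase from $0$ to $\infty$. Each of $\theta,\ell,v$ therefore determines the other two. At noise level $v$, the number $\ell(v)$ is the threshold of Nakajima et al. (2013), below which an eigenvalue is discarded. Define the increasing function
$$\varphi(\ell)=v\Big(1-\frac{\varepsilon_n\varepsilon_d}{\theta}\Big)=\ell+v(1-v-\varepsilon_n-\varepsilon_d),\tag{2}$$
and, for $j\le k$,
$$
\begin{aligned}
D_j(\ell)&=k\varphi(\ell)-\beta-\sum_{i\le j}\min(\lambda_i,\ell)-\sum_{i>j}\lambda_i\\
&=k\varphi(\ell)-\beta-\|Y\|^2+\sum_{i\le j}(\lambda_i-\ell)_+ .
\end{aligned}\tag{3}
$$
Informally, $D_j/k$ is the amount by which the last line of (1) lowers $v$ when $q_W$ and $q_Z$ are in equilibrium and may use only the first $j$ principal components (PCs).

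**Assumption 1** (scale $N\ge2$). We have $d\ge2k$, and:

- (a) $\lambda_1\le N$ and $k/N\le\beta+\sum_{i>k}\lambda_i\le Nk$;
- (b) the initialization satisfies $\|U_0\|_{\rm op}\le N$, $0\prec\Sigma_Z^{(0)}\preceq I$ and $1/N\le v_0\le4N$.

**Assumption 2** (margin $g>0$). We have $\lambda_i-\lambda_{i+1}\ge g$ for $i\le k$, and $D_k(\ell)\ge g$ for all $\ell\ge\lambda_k-g$.

The last condition excludes an equilibrium at a noise level high enough to discard one of the first $k$ PCs. Both assumptions persist when $N$ increases or $g$ decreases, so one can always arrange that $N=1/g\ge k$. Under these assumptions, the objective has no spurious local minima.

**Proposition 1.** *Suppose Assumptions 1(a) and 2 hold with $N=1/g\ge k$. Then $\Psi$ has a minimizer, unique up to an orthogonal transformation of the latent space. There, the columns of $\mu_Z$ span the same space as $u_1,\dots,u_k$. At every other stationary point, the Hessian of $2k\Psi/\nu$ in $(U,V)$ has an eigenvalue below $-g^{O(1)}$.*

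The proof is in Appendix C. A star will denote the value of a parameter at a minimizer.

## 3 Theoretical analysis of CAVI on a hard spectrum

### 3.1 On the number of iterations

Our main result is the following.

**Theorem 1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let*
$$k\ge C_0,\qquad n\ge d\ge C_0k,\qquad a,b\in(0,1],\qquad \Lambda=\nu/k,\qquad e^{-k}\le g\le k^{-4}.$$
*There are numbers $\bar\lambda_1>\dots>\bar\lambda_k>\bar\lambda_{k+1}=\dots=\bar\lambda_d>0$ such that every data matrix with $\sum_i|\lambda_i-\bar\lambda_i|\le g$ satisfies (i) and (ii).*

*(i) Assumption 1(a) holds with $N=100$, and Assumption 2 holds with margin $g$. Moreover $0.89\le\lambda_k<\lambda_1\le0.91$, $\lambda_{k+1}\le0.01$, $19\le\bar\tau^*\le20$, and*
$$\|X-\mu_Z^*(\mu_W^*)'\|^2\le0.06\,\|X\|^2 .$$

*(ii) Start CAVI from any point with $\|\mu_Z^{(0)}\|_{\rm op}\le3\sqrt n$, $0\prec\Sigma_Z^{(0)}\preceq I$ and $10^{-2}\le\bar\tau^{(0)}\le10^2$. Then, for all $1\le t\le g^{-c_0k}$,*
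$$\|X-\mu_Z^{(t)}(\mu_W^{(t)})'\|^2\ge0.49\,\|X\|^2\qquad\text{and}\qquad\Psi_t-\Psi^*\ge nd/5 .$$

The proof is in Appendix B. The entries of these matrices have mean square about $0.95$, and the spectrum shows a clear signal of rank $k$. For $n=d=\lceil C_0k\rceil$ and $g=k^{-4}$, the lower bound is $d^{\Omega(d)}$.

The permitted initializations include a standard normal $\mu_Z^{(0)}$ with high probability. They also include the exact standardized PC scores $\sqrt n\,[u_1,\dots,u_k]$, and the precision may start at its optimal value.

Monitoring the ELBO does not reveal the failure. By Lemma 1, $\Psi_1-\Psi^*=O(nd)$. A rule that stops when the ELBO gains less than $\epsilon\,nd$ thus stops within $O(1/\epsilon)$ iterations. For polynomially small $\epsilon$ and large $k$, it returns one of the poor fits in (ii).

### 3.2 On the cause of the slowdown

We give an informal account of the proof. Write $\ell_t=\ell(v_t)$. One iteration multiplies the coefficient of the $i$th PC by at most about $\lambda_i/\ell_t$. This PC is therefore negligible while $\log\lambda_i$ is below the running average
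$$m_t=\frac1t\sum_{s<t}\log\ell_s .$$
Similar accounting of activation times appears in saddle-to-saddle dynamics (Pesme and Flammarion, 2023). Conversely, while all PCs after the $j$th are negligible, their variance is counted as noise. The threshold then cannot settle below the smallest zero of $D_j$.

For a linear number of indices $j$, we place that zero within $O(k^2g)$ of $\lambda_{j+1}$, while keeping $\lambda_j-\lambda_{j+1}$ of order $1/k$. When the $j$th PC appears, at time $T_j$, the next one lags by about $T_j/k$ on the log scale. It recovers only $O(k^2g)$ per iteration, so
$$T_{j+1}\gtrsim T_j/(k^3g).$$
Almost half of the signal is placed at the end of this chain.

## 4 Theoretical analysis of CAVI in the general case

We next show that no problem satisfying our assumptions is substantially worse. Let $\alpha$ be the minimum of $1$ and the smallest singular value of $[u_1,\dots,u_k]'U_0$.

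**Theorem 2.** *There is an absolute constant $C_*$ with the following property. Suppose Assumptions 1 and 2 hold with $N=1/g\ge k$, and $\alpha>0$. Then*
$$\Psi_t-\Psi^*\le\nu\exp\big(-g^{C_*}(t-T)\big)\qquad\text{for all }t\ge T,$$
*where*

- *$T=g^{-C_*k}\log(e/\alpha)$ for CAVI;*
- *$T=g^{-C_*}\log(e/\alpha)$ for frozen CAVI with $\bar\tau=\bar\tau^*$.*

The proof is in Appendix C. It extends the power iteration viewpoint of Datta et al. (2025) to volumes. The eventual rate is polynomial in $g$ for both algorithms, so an analysis near the optimum cannot detect the slowdown. Combining the two theorems gives a direct comparison.

**Corollary 1** (cost of learning the precision). *Take a data matrix as in Theorem 1, with $g=k^{-4}$. Let $\mu_Z^{(0)}$ have independent standard normal entries, $\Sigma_Z^{(0)}=I$ and $\bar\tau^{(0)}=\bar\tau^*$. Let $T_{\rm learned}$ and $T_{\rm frozen}$ be the first times at which CAVI and frozen CAVI reach $\Psi_t-\Psi^*\le1$. With probability at least $1-2/n$,*
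$$k^{\Omega(k)}\le T_{\rm learned}\le k^{O(k)}\log n\qquad\text{and}\qquad T_{\rm frozen}\le k^{O(1)}\log n .$$
*If $n\ge200\,dk^{10}$, there is a probabilistic PCA model with $k$ components whose sample of size $n$ is such a data matrix with probability at least $0.99$.*

The proof is at the end of Appendix C.

## 5 Limitations and broader impact

Theorem 1 is a worst-case result. The spectrum is tuned to polynomial accuracy, and our constant $C_0$ is very large. The prior on $W$ is isotropic and informative: it gives an entry of $ZW'$ variance $k^2/\nu$. This is a small constant when $n$ and $d$ are proportional to $k$, and it is smaller still for the sampled data of Corollary 1. We do not know whether a similar slowdown occurs under a diffuse prior.

The analysis also assumes exact arithmetic. The delayed PCs become extremely small, so rounding errors or deliberate perturbations may shorten the delays, as perturbations do in Du et al. (2017).

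The work is theoretical. Its practical message is that a stable ELBO, even one reproduced by many random restarts, does not show that BPCA has found all the components of its own optimum.

## A An explicit CAVI algorithm in rescaled variables

Put $S_W=\Lambda\Sigma_W$, $S_Z=\Sigma_Z$, and
$$A=U'U+\varepsilon_nS_Z,\qquad B=V'V+\varepsilon_dS_W,\qquad R=\|Y\|^2-2\operatorname{tr}(U'YV)+\operatorname{tr}(AB).$$
Note that $R\ge\|Y-UV'\|^2$. The updates (1) become
$$
\begin{aligned}
P_t&=A_t+v_tI, & V_{t+1}&=Y'U_tP_t^{-1}, & S_{W,t+1}&=v_tP_t^{-1},\\
Q_t&=B_{t+1}+v_tI, & U_{t+1}&=YV_{t+1}Q_t^{-1}, & S_{Z,t+1}&=v_tQ_t^{-1},\\
v_{t+1}&=(\beta+R_{t+1})/k.
\end{aligned}\tag{4}
$$
In particular,
$$U_{t+1}=YY'U_t(Q_tP_t)^{-1}.\tag{5}$$
Each line of (4) minimizes, over its own block, the function
$$F=\frac{\beta+R}{v}+k\log v+\operatorname{tr}A+\operatorname{tr}B-\varepsilon_d\log\det S_W-\varepsilon_n\log\det S_Z .\tag{6}$$
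This function equals $2k\Psi/\nu$ up to an additive constant.

We measure the size of an iteration by
$$\eta_t=|v_{t+1}-v_t|+k^{-1/2}\big(\|U_{t+1}-U_t\|+\|A_{t+1}-A_t\|\big).$$
Let $\Pi_j$ be the projection onto the orthogonal complement of $u_1,\dots,u_j$.

**Constants.** In the appendices, $C$ and $1/c$ denote positive quantities bounded by an absolute power of $N$. They may change from line to line, and $O(\cdot)$ hides such a factor.

Set $\bar\varepsilon=\varepsilon_n-\varepsilon_d$, $\bar p=\theta-\varepsilon_d$ and $\bar q=\theta-\varepsilon_n$. From $\bar p\bar q=\ell=v\theta$ we obtain
$$\bar p=\bar q+\bar\varepsilon,\qquad\bar p=v+\varepsilon_nv/\bar q,\qquad\bar q=v+\varepsilon_dv/\bar p .\tag{7}$$
Hence $\bar p,\bar q\in[v,v+1]$ and $\ell\ge v^2$. Since $dv/d\theta=1-\varepsilon_n\varepsilon_d/\theta^2\ge v/\theta$, all these quantities are $C$-Lipschitz functions of $v\in[1/(2N),8N]$.

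Lemmas 1–4 are proved in Appendix D, independently of Appendices B and C.

## B Details of the analysis on the hard spectrum

**Proof of Theorem 1.** We take $N=100$, so $C$ and $c$ are absolute. The notation $o(1)$ refers to $C_0\to\infty$, uniformly in the other parameters, and $C_0$ is chosen last. We have $v=1/\bar\tau$ and $\varepsilon_n,\varepsilon_d,\beta=o(1)$. Put
$$\gamma=\sqrt{0.9},\qquad\delta=2k^2g\le2k^{-2}.$$

**Step 1: the spectrum.** We have $2\theta=\varepsilon_n+\varepsilon_d+(\bar\varepsilon^2+4\ell)^{1/2}$. So $\varphi$ and its first three derivatives converge to those of $\sqrt\ell$, uniformly on compact subsets of $(0,\infty)$. In particular, $\varphi''\le-c$ on a fixed interval containing $[1/2,1]$ and all $\ell(v)$ with $v\in[1/N,4N]$. Also $0.28\le|\varphi''|\le0.30$ on $[0.89,0.91]$.

Let $K=\lfloor k\varphi'(0.9)\rfloor$, so that $K/k=1/(2\gamma)+o(1)$. Let $\xi_{K+1}=0.9+O(1/k)$ solve $k\varphi'(\xi_{K+1})=K+1/2$. We define $\xi_{K+1}<\xi_K<\xi_{K-1}<\cdots$ by requiring that
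$$k\varphi(\xi_j)-k\varphi(\xi_{j+1})=j\,(\xi_j-\xi_{j+1}).\tag{8}$$

To see that this is possible, put $s_j=k\varphi'(\xi_{j+1})-j$, so that $s_K=1/2$. Suppose that $s_j\in[1/4,3/4]$ and $\xi_{j+1}\le0.905$. For $0<y\le6/k$, the chord of $k\varphi$ over $[\xi_{j+1},\xi_{j+1}+y]$ has slope $j+s_j-k|\varphi''(\xi_{j+1})|y/2+O(1/k)$. Therefore (8) has a solution with
$$\xi_j-\xi_{j+1}=\frac{2s_j}{k|\varphi''(\xi_{j+1})|}+O(k^{-2})\in\Big[\frac1k,\frac6k\Big],\qquad s_{j-1}=1-s_j+O(1/k).$$
Each step increases $|s_j-1/2|$ by at most $O(1/k)$. We can thus continue down to $J=K-\lfloor ck\rfloor$, with $\xi_J\le0.905$ and $s_j\in[1/4,3/4]$ for $J\le j\le K$.

Define a reference spectrum by
$$\lambda_i^\circ=\xi_J\ \ (i\le J),\qquad\lambda^\circ_i=\xi_i\ \ (J<i\le K),\qquad\lambda_i^\circ=\xi_{K+1}\ \ (K<i\le k).$$
Take the remaining $d-k$ values equal to one another, with
$$\beta+\sum_{i>k}\lambda_i^\circ=k\varphi(\xi_{K+1})-k\xi_{K+1}-\delta=k\big(\gamma-\gamma^2+o(1)\big).\tag{9}$$
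Let $D_j^\circ$ denote (3) for this spectrum. By (8) and (9),
$$D_k^\circ(\xi_i)=\delta\qquad(J\le i\le K+1).$$
The function $D_k^\circ$ is concave between consecutive nodes, increasing beyond $\xi_J$, and decreasing on $[1/2,\xi_{K+1}]$. Hence $D_k^\circ\ge\delta$ on $[1/2,\infty)$.

Finally, put $\bar\lambda_i=\lambda_i^\circ+2g(k-i)_+$. Every spectrum allowed in the theorem satisfies $\sum_i|\lambda_i-\lambda^\circ_i|\le k^2g=\delta/2$. By the first form of (3),
$$|D_j-D_j^\circ|\le\delta/2\qquad(j\le k).\tag{10}$$
Write $L_i=\log\lambda_i$. Then
$$\frac1{2k}\le L_i-L_{i+1}\le\frac8k\qquad(J\le i\le K).\tag{11}$$
From $D_k^\circ(\xi_J)=\delta$, from (9), and from the value of $K/k$, we also get
$$\|Y\|^2=k\big(\sqrt{\xi_J}+o(1)\big),\qquad\|\Pi_KY\|^2=k\big(\gamma/2+o(1)\big).\tag{12}$$

**Step 2: part (i).** The eigenvalue bounds and Assumption 1(a) follow from the construction. The first $k$ gaps are at least $2g-g$, and (10) gives $D_k\ge\delta/2\ge g$ on $[1/2,\infty)$. This is Assumption 2.

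As shown in Appendix C, $v^*$ is the smaller root of
$$kv(1-v-\varepsilon_n-\varepsilon_d)=\beta+\sum_{i>k}\lambda_i.$$
By (9), $v^*=1-\gamma+o(1)$, where $1-\gamma=0.0513\ldots$. Hence $\bar\tau^*\in[19,20]$ and $\|Y-U^*(V^*)'\|^2\le kv^*\le0.06\|Y\|^2$.

**Step 3: a recursion for the running average.** An initialization as in (ii) satisfies Assumption 1(b), with $\|U_0\|_{\rm op}\le3\sqrt{\varepsilon_n}$.

Fix $J<i\le K+1$. The function $D^\circ_{i-1}$ has value $\delta$ and derivative $s_{i-1}\ge1/4$ at $\xi_i$. To the left of $\xi_i$, its second derivative is $k\varphi''$. If $y=\xi_i-\ell_t\ge8\delta$, then (10) gives
$$D_{i-1}(\ell_t)\le\tfrac32\delta-\tfrac14y-cky^2\le-cky^2.\tag{13}$$

Let $C_1$ be a large absolute constant, and suppose that $m_t\ge L_i+C_1t^{-1/2}$. Lemma 4 gives
$$\|\Pi_{i-1}U_t\|\le\sqrt k\,e^{-\sqrt t}.\tag{14}$$
Lemma 3 and (13) then imply $\xi_i-\ell_t\le8\delta+C(\eta_t+e^{-\sqrt t})^{1/4}$. Since $\ell_t\ge N^{-2}$, we obtain
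$$\log\ell_t\ge L_i-C_1\big(\delta+\eta_t^{1/4}+t^{-1}\big).\tag{15}$$

To absorb the errors, define
$$z_t=m_t+\frac{C_1}{t}\sum_{s<t}\eta_s^{1/4}-C_2t^{-1/8}.$$
Lemma 1 and Hölder's inequality give $\sum_{s<t}\eta_s^{1/4}\le Ct^{7/8}$. For $C_2$ large enough,
$$m_t-C_2t^{-1/8}\le z_t\le m_t-C_1t^{-1/2}.$$
Thus $z_t\ge L_i$ implies both (14) and (15). Substituting (15) in the definition of $z_{t+1}$ yields, for $J<i\le K+1$,
$$z_t\ge L_i\quad\Longrightarrow\quad(t+1)(z_{t+1}-L_i)\ge t(z_t-L_i)-C_3\big(\delta+t^{-1/8}\big).\tag{16}$$

**Step 4: the first $e^{ck}$ iterations.** Let $J_1=\lceil(J+K)/2\rceil$. By (11), $L_{J+1}-L_{J_1}\ge3w$ for an absolute constant $w>0$. Put $\bar z_t=\min(z_t,L_{J+1})$.

If $\bar z_t\ge L_{J_1}$, take the smallest $i>J$ with $L_i\le\bar z_t$. Then $\bar z_t-L_i\le8/k$, and (16) gives
$$\bar z_{t+1}\ge\bar z_t-C_4\Big(\frac1{kt}+t^{-9/8}\Big).\tag{17}$$
Choose an absolute integer $t_0\ge400$ such that
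$$10/t_0+C_2t_0^{-1/8}+C_4\sum_{t\ge t_0}t^{-9/8}\le w .$$

For $t\le t_0$, equation (5) gives $\|U_t\|_{\rm op}\le3N^{2t_0}\sqrt{\varepsilon_n}=o(1)$. For $1\le t\le t_0$, it follows from (12) that
$$v_t\ge\|Y-U_tV_t'\|^2/k\ge\sqrt{\xi_J}-o(1),$$
so $\log\ell_t\ge L_{J+1}-o(1)$. Also $\log\ell_0\ge-10\ge L_{J+1}-10$. Taking $C_0$ large, we get $m_{t_0}\ge L_{J+1}-10/t_0-w$.

Let $t_1=\lfloor e^{wk/C_4}\rfloor$, which exceeds $t_0$ for large $C_0$. Then $\sum_{t_0\le t<t_1}C_4/(kt)\le w$. Induction using (17) shows that
$$z_t\ge L_{J+1}-3w\ge L_{J_1}\qquad(t_0\le t\le t_1).$$

**Step 5: the delays multiply.** For $J_1\le i\le K+1$, let $T_i$ be the first $t\ge t_0$ with $z_t<L_i$, or $\infty$ if there is none. These times are nondecreasing in $i$ and exceed $t_1$. Put $\kappa=C_3(\delta+t_1^{-1/8})$.

If $T_{i+1}<\infty$, apply (16) with index $i+1$ at the times $T_i-1,\dots,T_{i+1}-1$. This gives
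$$0>T_{i+1}\big(z_{T_{i+1}}-L_{i+1}\big)\ge(T_i-1)(L_i-L_{i+1})-\kappa T_{i+1}.$$
By (11), $T_{i+1}\ge T_i/(4k\kappa)$. Since $e^{-k}\le g\le k^{-4}$ and $k$ is large,
$$4k\kappa\le C\big(k^3g+e^{-ck}\big)\le g^{c_1}$$
for an absolute $c_1>0$. There are at least $ck$ such steps, so $T_{K+1}>g^{-c_0k}$.

**Step 6: part (ii).** For $t_0\le t<T_{K+1}$, inequality (14) gives $\|\Pi_KU_t\|\le e^{-20}\sqrt k$. The same holds for $t\le t_0$ by Step 4. For $1\le t<T_{K+1}$, we therefore have
$$\|Y-U_tV_t'\|^2\ge\big(\|\Pi_KY\|-Ne^{-20}\sqrt k\big)^2\ge0.47k\ge0.49\|Y\|^2 ,$$
by (12) and Lemma 1. This is the first assertion. It also gives $v_t\ge0.47$, and hence, by (6),
$$F_t/k\ge1+\log0.47>0.24.$$

For comparison, take $v=0.05$ and $S_W=S_Z=I$. Let the $i$th columns of $U$ and $V$ be the $i$th left and right singular vectors of $Y$, multiplied by $(\sqrt{\lambda_i}-v)^{1/2}$. Evaluating (6) at this point gives
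$$\frac{F^*}k\le0.05+\frac{\gamma-\gamma^2}{0.05}+\log0.05+2\big(\sqrt{0.91}-0.05\big)+o(1)<-0.16 .$$
Thus $\Psi_t-\Psi^*\ge0.4\,\nu/2\ge nd/5$. ∎

## C Details of the analysis in the general case

Here $N=1/g\ge k$, so $C$ and $O(\cdot)$ absorb powers of $k$ and $1/g$.

We first describe the candidate optimum. Let $\bar v\le N$ satisfy $\ell(\bar v)=\lambda_k-g$. On $[0,\bar v]$, equations (2) and (3) give
$$D_k(\ell(v))=kv(1-v-\varepsilon_n-\varepsilon_d)-\beta-\sum_{i>k}\lambda_i .$$
This concave quadratic is negative at $0$ and at least $g$ at $\bar v$. Its smaller root $v^*$ therefore lies in $(0,\bar v)$, and concavity gives
$$|v-v^*|\le C\,|D_k(\ell(v))|\qquad(0\le v\le\bar v).\tag{18}$$

Let $Q^*$ be the positive diagonal matrix with $Q^*(Q^*+\bar\varepsilon I)=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and let $P^*=Q^*+\bar\varepsilon I$. Form $G^*$ from $Q^*$ and $v^*$ as in Lemma 2. Let $U^*$ have columns $\big((\lambda_i-\ell(v^*))/G^*_{ii}\big)^{1/2}u_i$. Write $\mathcal O$ for the orbit of
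$$(U,V,S_W,S_Z,v)=\big(U^*,\ Y'U^*(P^*)^{-1},\ v^*(P^*)^{-1},\ v^*(Q^*)^{-1},\ v^*\big)$$
under orthogonal transformations of $\mathbb R^k$. The function $F$ is constant on $\mathcal O$. Below, frozen CAVI always has $v=v^*$.

**Proposition 2** (small iterations). *There is a threshold $\eta_*=1/C$ with the following property. Let $\eta=\eta_t\le\eta_*$, and let $h_1\ge\dots\ge h_k$ be the eigenvalues of $H=Q_t(Q_t+\bar\varepsilon I)$. Then one of two cases holds.*

*(S) For some $r\le k$, we have $h_i=\lambda_i+O(\sqrt\eta)$ for $i<r$, and $h_r\le\lambda_r-g/4$. For frozen CAVI, also $h_i\le\lambda_i+O(\sqrt\eta)$ for all $i$.*

*(O) We have $h_i=\lambda_i+O(\eta)$ for all $i$, and the state at time $t+1$ is within $O(\eta)$ of $\mathcal O$.*

*Proof.* Drop the index $t$. Let $w_i$ be orthonormal eigenvectors of $Q$, with $Hw_i=h_iw_i$ and $Gw_i=G_iw_i$. Lemma 2 gives
$$\langle Uw_i,Uw_j\rangle=\mathbf 1_{i=j}\frac{h_i-\ell}{G_i}+O(\eta),\qquad\|(YY'-h_iI)Uw_i\|=O(\eta).\tag{19}$$
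In particular $h_i\ge\ell-O(\eta)$.

Call $i$ *active* if $h_i>\ell+\sqrt\eta$. For active indices, the unit vectors $\hat u_i=Uw_i/\|Uw_i\|$ have pairwise inner products $O(\sqrt\eta)$, and $\|(YY'-h_iI)\hat u_i\|=O(\sqrt\eta)$. So each active $h_i$ is within $O(\sqrt\eta)$ of an eigenvalue of $YY'$. If this eigenvalue is $\lambda_j$ with $j\le k$, call $j$ *matched*. The gaps then force $\hat u_i=\pm u_j+O(\sqrt\eta)$, so no $j$ is matched twice. Every $h_i$ not used in a match is at most $\max(\lambda_{k+1},\ell)+O(\sqrt\eta)$.

*Suppose that some index is unmatched*, and let $r$ be the first. Then $h_i=\lambda_i+O(\sqrt\eta)$ for $i<r$, and $h_r\le\max(\lambda_{r+1},\ell)+O(\sqrt\eta)$. For frozen CAVI we have $\ell<\lambda_k-g$, and all of (S) follows from the matching.

For CAVI, it remains to exclude $\ell>\lambda_r-g/2$. In that case no $i\ge r$ is active, so
$$\operatorname{tr}(H-\ell I)=\sum_{i<r}(\lambda_i-\ell)_++O(\sqrt\eta).$$
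Lemma 2(d) then gives $D_k(\ell)=\sum_{r\le i\le k}(\lambda_i-\ell)_++O(\sqrt\eta)\le g/2+O(\sqrt\eta)$. This contradicts Assumption 2.

*Suppose that all indices are matched.* Then $h_i=\lambda_i+O(\sqrt\eta)$ and $h_i>\ell$ for all $i$. For CAVI, Lemma 2(d) gives $D_k(\ell)=O(\sqrt\eta)$, so $\ell<\lambda_k-g$. For frozen CAVI this inequality already holds.

Hence $\|Uw_i\|\ge c$ for all $i$. Using (19) again gives $h_i=\lambda_i+O(\eta)$ and, after changing signs of the $w_i$, $\hat u_i=u_i+O(\eta)$. For CAVI, Lemma 2(d) and (18) now give $v=v^*+O(\eta)$. In the basis $(w_i)$, the matrices $Q,P,U$ are therefore within $O(\eta)$ of $Q^*,P^*,U^*$. Case (O) follows from (4). ∎

**Proof of Proposition 1.** Since $\beta+R\ge k/N$, the sublevel sets of (6) are compact, so a minimizer exists. Each block of $F$ has a unique stationary point. Every stationary point of $F$ is thus a fixed point of (4). By Lemma 1 it satisfies Assumption 1(b), and Proposition 2 applies with $\eta=0$.

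In case (O), the point belongs to $\mathcal O$. In case (S), $\lambda_r$ is not an eigenvalue of $H$, so $YY'U=UH$ implies $u_r'U=0$. The corresponding right singular vector $\tilde u_r$ then satisfies $\tilde u_r'V=0$. Add $x\,u_rw_r'$ to $U$ and $y\,\tilde u_rw_r'$ to $V$. The quantity $vF$ changes by
$$(w_r'Qw_r)x^2+(w_r'Pw_r)y^2-2\sqrt{\lambda_r}\,xy+x^2y^2 .$$
The quadratic part has entries at most $C$ and determinant $h_r-\lambda_r\le-g/4$. It therefore has an eigenvalue below $-c$. Consequently $\mathcal O$ is exactly the set of minimizers. ∎

**Proof of Theorem 2.** Call an iteration $t\ge1$ a *saddle step* if $\eta_t\le\eta_*$ and case (S) holds. Call the other iterations $t\ge1$ *regular*.

Every regular step satisfies $F_{t+1}-F^*\le C\eta_t^2$. If $\eta_t>\eta_*$, this follows from $F_{t+1}-F^*\le C$. In case (O), it follows from Taylor's formula, because the gradient of $F$ vanishes on $\mathcal O$ and its Hessian is bounded by $C$ within distance $c$ of $\mathcal O$. By Lemma 1,
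$$F_{t+1}-F^*\le C(F_t-F_{t+1}).$$
Each regular step thus multiplies $F-F^*$ by at most $1-c$. Since $\eta_t^2\le C(F_t-F^*)$, we also have
$$\sum_{t\ \rm regular}\sqrt{\eta_t}\le C.\tag{20}$$

It remains to count saddle steps. For $j\le k$, let $\mathcal V_j(t)$ be the logarithm of the product of the singular values of $[u_1,\dots,u_j]'U_t$. Then $\mathcal V_j(0)\ge j\log\alpha$ and $\mathcal V_j(t)\le j\log N$.

A matrix expands $j$-dimensional volume by at most the product of its $j$ largest singular values. By (5) and $Q_tP_t=H+O(\eta_t)$,
$$\mathcal V_j(t+1)-\mathcal V_j(t)\ge\sum_{i\le j}\log(\lambda_i/h_i)-C\eta_t .\tag{21}$$
The right side is always at least $-C_5$, where $1\le C_5\le C$. On regular steps it is therefore at least $-C\sqrt{\eta_t}$, by case (O) or by $\eta_t>\eta_*$.

For CAVI, put $\rho=g^2/(16C_5)$ and $\Xi=\sum_{j\le k}\rho^j\mathcal V_j$. On a saddle step with index $r$, we have $\log(\lambda_r/h_r)\ge g^2/4$. Hence (21) gives
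$$\Xi(t+1)-\Xi(t)\ge\rho^r\big(g^2/4-2C_5\rho\big)-C\sqrt{\eta_t}\ge\Delta-C\sqrt{\eta_t},$$
where $\Delta=\rho^kg^2/8$. For frozen CAVI, the additional statement in (S) gives the same final inequality with $\Xi=\mathcal V_k$ and $\Delta=g^2/4$.

Suppose that $S$ saddle steps occur before some finite time. By Lemma 1 and Hölder's inequality, the sum of $\sqrt{\eta_t}$ over them is at most $CS^{3/4}$. Summing the increments of $\Xi$ and using (20), we get
$$\Delta S\le CS^{3/4}+C\log(e/\alpha).$$
The total number of saddle steps is thus at most $S_{\max}=C\Delta^{-4}\log(e/\alpha)$. Consequently $F_t-F^*\le C(1-c)^{t-1-S_{\max}}$, which gives both assertions. ∎

**Proof of Corollary 1.** An $n\times k$ standard normal matrix has operator norm above $\sqrt n+\sqrt k+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). So $\|\mu_Z^{(0)}\|_{\rm op}\le3\sqrt n$ with probability at least $1-1/n$.

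The matrix $[u_1,\dots,u_k]'\mu_Z^{(0)}$ is standard normal. The distance from each row to the span of the others has the law of $|\mathcal N(0,1)|$. With probability at least $1-1/n$, all these distances exceed $1/(kn)$. The inverse then has Frobenius norm at most $k^{3/2}n$, so $\alpha\ge1/(kn\sqrt\nu)$. Theorems 1 and 2 give the stated bounds.

For the last assertion, let $\bar\Sigma$ have eigenvalues $\bar\lambda_i$, and draw the rows of $X$ independently from $\mathcal N(0,\bar\Sigma/\varepsilon_n)$. This is a probabilistic PCA model, because the last $d-k$ eigenvalues are equal. By (12), $\operatorname{tr}\bar\Sigma\le k$. The Hoffman–Wielandt inequality $\sum_i(\lambda_i-\bar\lambda_i)^2\le\|Y'Y-\bar\Sigma\|^2$ yields
$$\mathbb E\Big(\sum_i|\lambda_i-\bar\lambda_i|\Big)^2\le\frac dn\big((\operatorname{tr}\bar\Sigma)^2+\|\bar\Sigma\|^2\big)\le\frac{2dk^2}n\le\frac{g^2}{100}.$$
Markov's inequality completes the proof. ∎

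## D Auxiliary lemmas

Only Assumption 1 is used here. For a given $N$, the constants do not depend on $k$, $n$ or $d$. Lemmas 1 and 2(a)–(c) also hold for frozen CAVI.

**Lemma 1.** *Along the trajectory, $1/N\le v_t\le4N$, $\|U_t\|_{\rm op},\|V_t\|_{\rm op}\le N$, and $N^{-1}I\preceq P_t,Q_t\preceq CI$. These bounds also hold at every fixed point of (4). Moreover,*
$$F_1-F^*\le Ck,\qquad k\eta_t^2\le C(F_t-F_{t+1})\ \ (t\ge1),\qquad\sum_{t\ge0}\eta_t^2\le C .$$

*Proof.* Since $UV'$ has rank at most $k$, we have $R\ge\sum_{i>k}\lambda_i$, and so $v_{t+1}\ge1/N$. Substituting $YV_{t+1}=U_{t+1}Q_t$ in $R_{t+1}$ and using $B_{t+1}\preceq Q_t$ gives $R_{t+1}\le\|Y\|^2+k\varepsilon_nv_t$. Hence $v_{t+1}\le2N+v_t/2$.

Next, $U_t'U_t\preceq P_t$ implies $\|V_{t+1}\|_{\rm op}^2\le\lambda_1/v_t\le N^2$, and the same argument bounds $U_{t+1}$. As $S_W,S_Z\preceq I$, the bounds on $P_t$ and $Q_t$ follow. These inequalities also apply at a fixed point. They give $F_1\le Ck$, while $F\ge k/(Nv)+k\log v\ge-k\log N$ everywhere.

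We have $Q_t/v_t\succeq I$, and $-\log\det$ is $1$-strongly convex on $\{0\prec S\preceq I\}$. The update of $q_Z$ therefore lowers $F$ by at least
$$\|U_{t+1}-U_t\|^2+\tfrac12\varepsilon_n\|S_{Z,t+1}-S_{Z,t}\|^2.$$
The update of $v$ lowers it by $k(x-1-\log x)\ge ck(v_{t+1}-v_t)^2$, where $x=v_{t+1}/v_t$. Finally,
$$\|A_{t+1}-A_t\|\le2N\|U_{t+1}-U_t\|+\varepsilon_n\|S_{Z,t+1}-S_{Z,t}\|.$$
This proves the bound on $\eta_t$. Summing, with $\eta_0\le C$, gives the last claim. ∎

The next lemma gives approximate fixed point equations. Write $M_1\approx M_2$ if $\|M_1-M_2\|\le C\sqrt k\,\eta_t$. Quantities without a time index are taken at time $t$.

**Lemma 2.** *Let $H=Q(Q+\bar\varepsilon I)$ and $G=(Q+\bar pI)\big(I+(\varepsilon_nv/\bar q)Q^{-1}\big)^{-1}$, so that $cI\preceq G\preceq CI$. Then:*

- *(a) $P\approx Q+\bar\varepsilon I$;*
- *(b) $YY'U\approx UH$;*
- *(c) $U'UG\approx H-\ell I$;*
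- *(d) $k\varphi(\ell)-\beta-\|Y\|^2+\operatorname{tr}(H-\ell I)=O(k\eta_t)$.*

*Proof.* The updates give
$$B_{t+1}P=V_{t+1}'Y'U+\varepsilon_dvI,\qquad QA_{t+1}=V_{t+1}'Y'U_{t+1}+\varepsilon_nvI.\tag{22}$$
Since $QA_t-B_{t+1}P=v(P-Q)$, subtraction proves (a). Then (b) follows from (5).

By (a) and (7),
$$U'U\approx A_{t+1}-\varepsilon_nvQ^{-1}\approx Q+(\bar\varepsilon-v)I-\varepsilon_nvQ^{-1}=(Q-\bar qI)\Big(I+\frac{\varepsilon_nv}{\bar q}Q^{-1}\Big).$$
As $H-\ell I=(Q-\bar qI)(Q+\bar pI)$, this proves (c).

For (d), use the first identity in (22), together with $A_{t+1}\approx P-vI$ and $B_{t+1}=Q-vI$:
$$
\begin{aligned}
R_{t+1}-\|Y\|^2&=-\operatorname{tr}(QP)+v\operatorname{tr}(P-Q)+kv^2+2k\varepsilon_dv+O(k\eta_t)\\
&=-\operatorname{tr}H+kv(v+\varepsilon_n+\varepsilon_d)+O(k\eta_t).
\end{aligned}
$$
Now substitute $\beta+R_{t+1}=kv+O(k\eta_t)$ and use (2). ∎

**Lemma 3** (missing components keep the threshold high). *For all $j\le k$ and $t\ge0$,*
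$$D_j(\ell_t)\ge-Ck\big(\eta_t+k^{-1/2}\|\Pi_jU_t\|\big)^{1/2}.$$

*Proof.* Take any $\sigma$ with $\eta_t+k^{-1/2}\|\Pi_jU\|<\sigma\le C$. Put $\Theta=(I-\Pi_j)YY'$ and $M=(U'U+\sigma I)^{-1}$. By Lemma 2(b), $\|\Theta U-UH\|\le C\sqrt k\,\sigma$. We also have $0\preceq UMU'\preceq I$ and $\|MU'\|\le\sqrt{k/\sigma}$. Therefore
$$
\begin{aligned}
\sum_{i\le j}(\lambda_i-\ell)_+&\ge\operatorname{tr}\big((\Theta-\ell I)UMU'\big)\\
&\ge\operatorname{tr}\big((H-\ell I)MU'U\big)-Ck\sqrt\sigma\\
&=\operatorname{tr}(H-\ell I)-\sigma\operatorname{tr}\big(M(H-\ell I)\big)-Ck\sqrt\sigma .
\end{aligned}
$$
By Lemma 2(c) and $\|\sigma M\|_{\rm op}\le1$,
$$\sigma\operatorname{tr}\big(M(H-\ell I)\big)=\sigma\operatorname{tr}(MU'UG)+O(k\eta_t)=O(k\sigma).$$
Lemma 2(d) and (3) now give $D_j(\ell)\ge-Ck\sqrt\sigma$. Let $\sigma$ decrease to its lower limit. ∎

**Lemma 4** (components below the average threshold decay). *If $\varepsilon_n\le1/N$, then for all $j\le k$ and $t\ge1$,*
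$$\|\Pi_jU_t\|\le\sqrt k\,\lambda_{j+1}^t\exp\big(-tm_t+C\sqrt t\big).$$

The matrices $P_t$ and $Q_t$ need not commute, and the threshold must be captured without losing a constant factor per iteration. We use a weighted estimate for a three-term recursion, in the spirit of Combes and Thomas (1973).

*Proof.* Fix a unit vector $x_0\in\mathbb R^k$, and put $y_t=P_tx_t$ and $x_{t+1}=Q_ty_t$. By (5), it suffices to prove that
$$\log\|x_t\|\ge tm_t-C\sqrt t\tag{23}$$
uniformly in $x_0$, since this bounds the operator norm of $(Q_{t-1}P_{t-1}\cdots Q_0P_0)^{-1}$.

Define $f_t,\tilde f_t\in\mathbb R$ and $\chi_t,\tilde\chi_t\ge0$ by
$$\frac{\|y_t\|}{\|x_t\|}=\bar p_te^{f_t},\qquad\frac{\|x_{t+1}\|}{\|y_t\|}=\bar q_te^{\tilde f_t},\qquad\cos\angle(x_t,y_t)=e^{-\chi_t},\qquad\cos\angle(y_t,x_{t+1})=e^{-\tilde\chi_t}.$$
By Lemma 1, all four are bounded by $C$ in absolute value. Put $\zeta_t=\tilde f_t+\tilde\chi_t$, $\omega_t=\varepsilon_n/\theta_t$ and $\tilde\omega_t=\varepsilon_d/\theta_t$. Since $\theta_t\ge v_t+\varepsilon_n\ge2\varepsilon_n$, we have $\tilde\omega_t\le\omega_t\le1/2$.

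For $t\ge1$, the updates imply $P_t\succeq v_tI+\varepsilon_nv_{t-1}Q_{t-1}^{-1}$ and $Q_t\succeq v_tI+\varepsilon_dv_tP_t^{-1}$. Hence
$$
\begin{aligned}
\langle x_t,y_t\rangle&\ge v_t\|x_t\|^2+\varepsilon_nv_{t-1}\langle x_t,y_{t-1}\rangle,\\
\langle y_t,x_{t+1}\rangle&\ge v_t\|y_t\|^2+\varepsilon_dv_t\langle y_t,x_t\rangle .
\end{aligned}
$$
Divide these by $\bar p_t\|x_t\|^2$ and $\bar q_t\|y_t\|^2$, respectively. Using (7) and $|v_t-v_{t-1}|\le\eta_{t-1}$, we obtain
$$e^{f_t-\chi_t}\ge1-\omega_t+\omega_te^{-\zeta_{t-1}-C\eta_{t-1}},\qquad e^{\tilde f_t-\tilde\chi_t}\ge1-\tilde\omega_t+\tilde\omega_te^{-f_t-\chi_t}.$$
Convexity gives $1-\omega+\omega e^z\ge e^{\omega z}$. Taking logarithms and rearranging,
$$
\begin{aligned}
f_t+\omega_t\tilde f_t&\ge\chi_t-\omega_t\tilde\chi_t+\omega_t(\zeta_t-\zeta_{t-1})-C\eta_{t-1},\\
\tilde f_t+\tilde\omega_tf_t&\ge\tilde\chi_t-\tilde\omega_t\chi_t .
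\end{aligned}
$$
Multiply the first inequality by $1-\tilde\omega_t$ and the second by $1-\omega_t$, and add. The left side becomes $(1-\omega_t\tilde\omega_t)(f_t+\tilde f_t)$. The coefficients of $\chi_t$ and $\tilde\chi_t$ on the right are nonnegative, because $\omega_t,\tilde\omega_t\le1/2$. Thus
$$f_t+\tilde f_t\ge\frac{\omega_t(1-\tilde\omega_t)}{1-\omega_t\tilde\omega_t}\,(\zeta_t-\zeta_{t-1})-C\eta_{t-1}.$$
The fraction is a bounded $C$-Lipschitz function of $v_t$. Summation by parts, Lemma 1 and the Cauchy–Schwarz inequality give
$$\sum_{s<t}(f_s+\tilde f_s)\ge-C-C\sum_{s<t}\eta_s\ge-C\sqrt t .$$
Since $\bar p_s\bar q_s=\ell_s$, this is (23). ∎
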